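\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Imp}{Imp}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\begin{document}

\keywords{Riccati equations, Function algebras, Systems over rings,
Nash functions, Spatially invariant systems}

\subjclass{Primary 49N10; Secondary 46J05, 14P20, 93B25}

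\title[Functions arising from Riccati equations]{On the functions that
arise from Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S$ be a unital, self-adjoint, point-separating algebra of
continuous functions on a compact space. We ask which functions occur
as entries of the stabilizing solution of
$$
PBB^*P-PA-A^*P-C^*C=0
$$
for pointwise stabilizable and detectable data of arbitrary size over
$S$. They are exactly the components of the nondegenerate continuous
solutions of polynomial systems over $S$. For trigonometric polynomial
data on $\mT^d$ they are the real-analytic algebraic functions, and
each is an optimal gain of a nearest-neighbour system with one input
per site and $C=I$. Diagonal entries, which are optimal costs, obey a
further law: at a generic point, such an entry is the largest real root
of its minimal polynomial. For strictly positive real-analytic
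algebraic functions we prove the converse when $d=1$, and for all $d$
when the other real roots stay a fixed distance below. For data in a
subfield of $\mR$, the same law characterizes the positive optimal costs.
\end{abstract}

\maketitle

\section{Introduction}

For complex matrices $A,B,C$ of sizes $n\times n$, $n\times m$ and
$p\times n$, the linear quadratic regulator is obtained from the
equation
\begin{equation}
\label{riccati}
PBB^*P-PA-A^*P-C^*C=0.
\end{equation}
Call the triple $(A,B,C)$ {\em admissible} if $(A,B)$ is stabilizable
and $(A,C)$ is detectable, and call a matrix {\em stable} if its
eigenvalues have negative real parts. The following is classical; see
\cite{LanRod}.

\begin{proposition}
\label{prop_classical}
For an admissible triple, \eqref{riccati} has exactly one Hermitian
solution $P=P(A,B,C)$ for which $A-BB^*P$ is stable. It is positive
semidefinite and depends continuously on the triple.
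\end{proposition}

(The entries of $B^*P$ are the optimal feedback gains. The diagonal
entry $P_{jj}$ is the optimal cost from the initial state $e_j$.)

Curtain and Sasane \cite{CurSas}, correcting a claim of Byrnes
\cite{Byr}, proved that if the data lie in a commutative, unital,
semisimple, symmetric Banach algebra $R$ and are pointwise admissible,
then $P$ has its entries in $R$. Their tool is Hayashi's implicit
function theorem \cite{Hay}. The data of a physical system usually lie
in a far smaller algebra than $R$, such as the trigonometric
polynomials inside a Wiener algebra. This suggests the opposite
question: which elements of $R$ does the Riccati equation actually
produce from such data? Put differently, how much of the implicit
function theorem does this one quadratic equation contain?

\begin{notation}
Throughout, $X$ is a compact Hausdorff space, and $S$ is a unital
complex subalgebra of $C(X)$ that is closed under conjugation and
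separates points. No norm on $S$ is assumed. The Gelfand transforms of
an algebra $R$ as above are an example. So is the algebra
$\calT=\mC[z_1^{\pm1},\dots,z_d^{\pm1}]$ on $X=\mT^d$. Adjoints are
taken pointwise.

A {\em Riccati solution over $S$} is a matrix function
$x\mapsto P(A(x),B(x),C(x))$, where $A,B,C$ are matrices over $S$, of
any compatible sizes, that are admissible at every point. The set of all
entries of all Riccati solutions over $S$ is denoted by $\Ric(S)$.

We denote by $\Imp(S)$ the set of all components of maps $h\in C(X)^s$,
$s\geq1$, with the following property: there are
$G_1,\dots,G_t\in S[y_1,\dots,y_s]$ such that, at every point of $X$,
all $G_k(h)$ vanish and the matrix $[(\partial G_k/\partial y_j)(h)]$
has rank $s$.
\end{notation}

The argument of \cite{CurSas} consists of the inclusions
$\Ric(R)\subset\Imp(R)\subset R$. Our main result is that nothing is
lost in the first of them, whatever the algebra.

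\begin{theorem}
\label{thm_main}
$\Ric(S)=\Imp(S)$. This set is a self-adjoint algebra containing $S$,
and $\Ric(\Ric(S))=\Ric(S)$.
\end{theorem}

Thus $S$ contains the entries of all its Riccati solutions if and only
if the implicit function theorem for polynomial systems holds in $S$.
Also, a finite chain of Riccati equations, each using the solutions of
the earlier ones as data, can be replaced by a single equation.

Data over $\calT$ describe spatially invariant systems on $\mZ^d$ with
interactions of finite range. A {\em Nash function} is a real-analytic
$f:\mT^d\to\mC$ that is a root of a nonzero polynomial with
coefficients in $\calT$.

\begin{theorem}
\label{thm_torus}
For $f\in C(\mT^d)$ the following are equivalent:
\begin{enumerate}
\item $f\in\Ric(\calT)$.
\item $f$ is a Nash function.
\item There are an $n\geq2$ and constant $n\times n$ matrices $A_j$
such that, with
$$
A(z)=A_0+\sum_{j=1}^d\big(A_jz_j+A_{-j}z_j^{-1}\big),
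$$
the triple $(A(z),e_1,I)$ is admissible for all $z\in\mT^d$, and $f$ is
the $(1,2)$ entry of $P(A,e_1,I)$.
\end{enumerate}
\end{theorem}

In (3), each site has one input and interacts only with its nearest
neighbours, the cost is the sum of the squared moduli of all states and
inputs, and $f$ is a component of the optimal gain $e_1^*P$.

One might expect that every positive Nash function is likewise an
optimal cost. This is false, and the obstruction is already present for
constant matrices.

\begin{theorem}
\label{thm_numbers}
Let $K$ be a subfield of $\mR$ and let $F>0$. The following are
equivalent:
\begin{enumerate}
\item $F$ is a diagonal entry of $P(A,B,C)$ for an admissible triple
with entries in $K(i)$.
\item The same holds with entries in $K$.
\item $F$ is algebraic over $K$, and is the largest real root of its
minimal polynomial.
\end{enumerate}
\end{theorem}

So the optimal cost of a regulator with rational data and a rational
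initial state can be $3+\sqrt2$, but it is never $3-\sqrt2$, however
many states are used.

\begin{definition}
\label{def_dominant}
Let $F$ be a real-valued Nash function. Let $p(z,y)=a(z)y^r+\cdots$ be
its minimal polynomial over the field of quotients of real-valued
trigonometric polynomials, with denominators cleared. Let $\Delta$ be
the product of $a$ and the discriminant of $p$ in $y$, and call
$z\in\mT^d$ {\em ordinary} if $\Delta(z)\neq0$. We say that $F$ is
{\em dominant} if $F(z)$ is the largest real root of $p(z,\cdot)$ at
every ordinary $z$. It is {\em strictly dominant} if it exceeds the
other real roots at these points by at least a fixed $\epsilon>0$.
\end{definition}

\begin{theorem}
\label{thm_cost}
Let $F\in C(\mT^d)$ be strictly positive.
\begin{enumerate}
\item If $F$ is a diagonal entry of a Riccati solution over $\calT$,
then $F$ is a dominant Nash function.
\item If $d=1$, the converse holds. For every $d$, it holds when $F$ is
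a strictly dominant Nash function.
\end{enumerate}
\end{theorem}

We do not decide the case where $d\geq2$ and $F$ is dominant but not
strictly dominant. The state dimension in our constructions depends on
the function, and we give no estimate for it.

The results that followed \cite{CurSas} place $P$ in a prescribed
algebra; see \cite{Cur} and \cite{MotSun} for noncommutative algebras,
and \cite{Sas} for the $H^\infty$ equation. Conditions for the optimal
gain to be constant are given in \cite{McCColJen}. The implication
(1)$\Rightarrow$(2) of Theorem~\ref{thm_torus} is known: see \cite{Del}
for analyticity, and \cite{BamPagDah}, where algebraicity is used to
obtain exponential decay. We know of no earlier converse. Concerning
Theorem~\ref{thm_numbers}, it is classical that $P$ is the largest
Hermitian solution \cite{LanRod}, and in symbolic spectral
factorization the sum of the stable roots is identified as an extreme
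real root of an auxiliary polynomial \cite{AHKY}. The new point is to
control every real conjugate of a single entry, with no genericity
assumption. Our use of Zariski's main theorem follows the theory of
Henselian rings, and Lemma~\ref{lem_AM} is the normalization argument
of Artin and Mazur \cite{ArtMaz}.

Section~\ref{sec_obstruction} establishes the obstruction on the
diagonal. In Section~\ref{sec_proof} we prove Theorem~\ref{thm_main} by
turning an implicit function into the eigenvector of a single unstable
mode, and we complete Theorem~\ref{thm_numbers}.
Section~\ref{sec_applications} contains the constructions on the torus.

\section{An obstruction on the diagonal}
\label{sec_obstruction}

We first record the known half of the picture.

\begin{lemma}
\label{lem_easy}
We have $\Ric(S)\subset\Imp(S)$. The elements of $\Ric(\calT)$ are Nash
functions. For an admissible triple over $K(i)$, where $K$ is a
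subfield of $\mR$, the entries of $P$ are algebraic over $K$.
\end{lemma}

\begin{proof}
Put $A_c=A-BB^*P$. As in \cite{CurSas}, the derivative of the left side
of \eqref{riccati} with respect to $P$ is
$\Theta\mapsto-(A_c^*\Theta+\Theta A_c)$, which is invertible since
$A_c$ is stable. This gives the first statement and, by the analytic
implicit function theorem, analyticity. In any field extension, a
solution of a square polynomial system with nonzero Jacobian is
algebraic over the field of coefficients
\cite[VIII, Proposition~5.3]{Lan}. Apply this in $\mC$, and in the
field of quotients of real-analytic functions on $\mT^d$.
\end{proof}

\begin{proof}[Proof of (1)$\Rightarrow$(3) in Theorem~\ref{thm_numbers}]
Let $F=x^*Px$ with $x=e_j$, and put $y=Px$. Let $L\subset\mR$ be the
finite extension of $K$ generated by the real and imaginary parts of
the entries of $y$. Then $F\in L$.

\medskip

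\noindent{\bf Claim:} If $\sigma:L\to\mR$ is a $K$-embedding, then
$\sigma F\leq F$, with equality only if $\sigma$ is the inclusion.

\medskip

\noindent Extend $\sigma$ to $L(i)$ by $\sigma i=i$, so that it commutes
with conjugation, and put $\delta=\sigma y-y$. On $\mC^n\times\mC^n$
consider
$$
H=\begin{bmatrix}A&-BB^*\\-C^*C&-A^*\end{bmatrix},\qquad
\omega\big((a,b),(a',b')\big)=a^*b'-b^*a'.
$$
Write $\iota(a,b)=(a,Pa+b)$. The map $\iota$ preserves $\omega$, and by
\eqref{riccati},
$$
H\iota(a,b)=\iota(A_ca-BB^*b,\,-A_c^*b).
$$
Let $Y=\int_0^\infty e^{tA_c}BB^*e^{tA_c^*}dt\geq0$. Since
$A_cY+YA_c^*=-BB^*$, we have $H\iota(-Yb,b)=\iota(-Yb',b')$ with
$b'=-A_c^*b$. Put $\xi=(x,y)=\iota(x,0)$ and $\eta=x+Y\delta$. Then
$\sigma\xi=\iota(\eta,0)+\iota(-Y\delta,\delta)$, so for every
polynomial $q$,
\begin{equation}
\label{eq_qH}
q(H)\sigma\xi=\iota\big(q(A_c)\eta-Yq(-A_c^*)\delta,\;
q(-A_c^*)\delta\big).
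\end{equation}
Now $H^k\xi=\iota(A_c^kx,0)$, so $\omega(\xi,H^k\xi)=0$ for all
$k\geq0$. As $\sigma$ fixes $H$, also
$\omega(\sigma\xi,H^k\sigma\xi)=0$. By linearity and \eqref{eq_qH},
$$
\eta^*q(-A_c^*)\delta=\delta^*q(A_c)\eta\quad\textrm{for every }q.
$$
The spectra of $A_c$ and $-A_c^*$ are disjoint, so we may choose $q$
with $q(A_c)=I$ and $q(-A_c^*)=0$. Hence $\delta^*\eta=0$, that is,
$$
\sigma F-F=x^*\delta=-\delta^*Y\delta\leq0.
$$

Suppose that equality holds. Then $B^*e^{tA_c^*}\delta=0$ for all $t$,
so $Y(A_c^*)^k\delta=0$ for all $k$. By \eqref{eq_qH}, the vectors
$H^k\xi$ and $\sigma(H^k\xi)$ have the same first half, $A_c^kx$. Thus
$\sigma$ fixes every $A_c^kx$. It therefore fixes the monic polynomial
$q$ of least degree with $q(A_c)x=0$, whose coefficients are the unique
solution of a linear system formed from these vectors. From $q(H)\xi=0$
we get $q(H)\sigma\xi=0$, and so $q(-A_c^*)\delta=0$. The zeros of $q$
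lie in the open left half plane, so $q(-A_c^*)$ is invertible and
$\delta=0$. This proves the claim.

Write $L=K(F)(\alpha)$. By the claim, the minimal polynomial of $\alpha$
over $K(F)$ has exactly one real root. Hence its degree is odd. Let $F'$
be any real conjugate of $F$ over $K$. A real polynomial of odd degree
has a real root, so the embedding $K(F)\to\mR$ with $F\mapsto F'$
extends to an embedding $\sigma:L\to\mR$. Thus $F'=\sigma F\leq F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cost}(1)]
By Lemma~\ref{lem_easy}, $F$ is a Nash function. Suppose that it is not
the largest real root at some ordinary point. Simple real roots persist
under perturbation, so the same is true on an open set.

Let $k\subset\mR$ be the countable field generated by the real and
imaginary parts of the Fourier coefficients of $A,B,C$ and $p$. The
open set contains a point $z=(e^{i\theta_1},\dots,e^{i\theta_d})$ for
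which the numbers $t_j=\tan(\theta_j/2)$ are algebraically independent
over $k$. Put $K=k(t_1,\dots,t_d)$. The quotients of real-valued
trigonometric polynomials are the real rational functions of the
$\tan(\theta_j/2)$, so $p(z,\cdot)$ is irreducible over $K$. The triple
$(A(z),B(z),C(z))$ has entries in $K(i)$. This contradicts the
implication just proved.
\end{proof}

\begin{example}
\label{ex_pm}
The functions $F_\pm(e^{i\theta})=3\pm\sqrt{2+\cos\theta}$ are strictly
positive Nash functions on $\mT$. Both have the minimal polynomial
$(y-3)^2-2-\cos\theta$. Hence $F_-$ is not a diagonal entry of any
Riccati solution over $\calT$. \hfill$\Diamond$
\end{example}

\section{Proof of the main result}
\label{sec_proof}

We will use Zariski's main theorem in the following form
\cite[Tag~00Q9]{Sta}.

\begin{proposition}
\label{prop_ZMT}
Let $\calA$ be a finitely generated algebra over a commutative ring
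$S$, and let $\calA'$ be the integral closure of $S$ in $\calA$. If a
prime $\fn$ of $\calA$ is isolated in its fibre over
$\operatorname{Spec}S$, then $\calA'[1/g]=\calA[1/g]$ for some
$g\in\calA'\setminus\fn$.
\end{proposition}

For $x\in X$, let $\fm_x\subset S$ be the ideal of functions vanishing
at $x$. In a larger subalgebra of $C(X)$, the corresponding ideal is
written $\fn_x$.

\begin{definition}
A {\em finite unramified extension} of $S$ is a self-adjoint algebra
$E$ with $S\subset E\subset C(X)$ that is finitely generated as an
$S$-module, and such that for every $x\in X$,
\begin{equation}
\label{eq_unram}
\textrm{there is an }e\in E\textrm{ with }e(x)=1\textrm{ and }
e\,\fn_x\subset\fm_xE.
\end{equation}
\end{definition}

For any finitely generated $S$-algebra $E\subset C(X)$, condition
\eqref{eq_unram} follows from $\fn_x=\fm_xE+\fn_x^2$. This is
Nakayama's lemma in the Noetherian ring $E/\fm_xE$.

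\begin{lemma}
\label{lem_finite}
If $f\in\Imp(S)$, then there are a finite unramified extension $E$ and
a strictly positive $g\in E$ with $gf\in E$.
\end{lemma}

\begin{proof}
Let $f$ be a component of $h$, with $G_k$ as in the definition. By
adjoining the conjugate system, we may assume that the set of
components of $h$ is closed under conjugation. Put
$\calA=S[h_1,\dots,h_s]$. Expanding $G_k(h)=0$ about $h(x)$ and using
the rank condition, we find $h_j-h_j(x)\in\fm_x\calA+\fn_x^2$ for all
$j$. Hence $\fn_x=\fm_x\calA+\fn_x^2$. So $\calA$ satisfies
\eqref{eq_unram}, and $\fn_x$ is isolated in its fibre.

By Proposition~\ref{prop_ZMT}, there is a $g_x\in\calA$ with
$g_x(x)\neq0$ such that $g_x$, and $g_x^kh_j$ for all $j$ and all large
$k$, are integral over $S$. Conjugation preserves integrality. By
compactness, a finite sum $g=\sum|g_x|^{2k}$ is strictly positive, with
$g$ and all $gh_j$ integral over $S$. Then $E=S[g,gh_1,\dots,gh_s]$ is
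self-adjoint and has finitely many module generators $w_j$.

Every element of $\calA$ is moved into $E$ by a power of $g$. So if
$e_0$ satisfies \eqref{eq_unram} in $\calA$, then for large $l$ the
element $e=(g/g(x))^le_0$ lies in $E$ and has $e(w_j-w_j(x))\in\fm_xE$
for all $j$. This gives \eqref{eq_unram} in $E$.
\end{proof}

\begin{lemma}
\label{lem_matrix}
Let $E$ be a finite unramified extension, and let
$w=(w_1,\dots,w_n)^\top$ be a vector of module generators with $w_1=1$.
There are an $M\in S^{n\times n}$ and a real-valued $\mu\in E$ such that
$Mw=\mu w$ and, at every point,
\begin{equation}
\label{eq_gap}
|\mu-1|<\tfrac13,\ \textrm{ and the other }n-1
\textrm{ eigenvalues of }M\textrm{ lie within }\tfrac13\textrm{ of }-2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and take $e_x$ as in \eqref{eq_unram}. Replacing it by
$|e_x|^2$, we may assume that it is real-valued. Write $e_x=c^\top w$
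with $c\in S^n$, and $e_x(w_j-w_j(x))=\sum_km_{jk}w_k$ with
$m_{jk}\in\fm_x$. The matrix $N_x=w(x)c^\top+[m_{jk}]$ has entries in
$S$ and satisfies $N_xw=e_xw$. Its value at $x$ has range $\mC w(x)$.

If $N$ has $w$ as an eigenvector at every point, let $\widetilde N$ be
the map induced on $\mC^n/\mC w$, written in the basis $e_2,\dots,e_n$.
It is continuous on $X$ and depends linearly on $N$. Since
$\widetilde N_x(x)=0$, we have $|e_x-1|<1/9$ and
$\|\widetilde N_x\|<1/9$ near $x$.

Take a finite partition of unity $(\phi_x)$ subordinate to these
neighbourhoods. Then $\lambda=\sum\phi_xe_x$ and $N=\sum\phi_xN_x$
satisfy $Nw=\lambda w$, $|\lambda-1|<1/9$ and $\|\widetilde N\|<1/9$ on
$X$. By the Stone--Weierstrass theorem, we can replace the $\phi_x$ by
real-valued elements of $S$ and keep these properties. Put $M=3N-2I$
and $\mu=3\lambda-2$.
\end{proof}

We now turn to the Riccati equation. Let $S'$ be the algebra of
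quotients $a/b$, where $a,b\in S$ and $b$ has no zeros.

\begin{lemma}
\label{lem_closure}
\begin{enumerate}
\item Every Riccati solution over $S'$ is one over $S$.
\item Every strictly positive $a\in S'$ is a $1\times1$ Riccati
solution.
\item Direct sums of Riccati solutions are Riccati solutions. If $P$
and $T$ are Riccati solutions and $U$ is a matrix over $S'$ of the
appropriate size, then $U^*PU+T$ is a principal block of a Riccati
solution.
\item $\Ric(S)$ is an $S'$-module containing $S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), replace $(A,B,C)$ by $(q^2A,qB,qC)$, where $q\in S$ is a
strictly positive common denominator. For (2), use the triple
$(\frac12(a-a^{-1}),1,1)$. Direct sums are clear. For the rest of (3),
the change of state coordinates
$V=\big[\begin{smallmatrix}I&U\\0&I\end{smallmatrix}\big]$ turns the
solution $P\oplus T$ into $V^*(P\oplus T)V$, whose lower right block is
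$U^*PU+T$. Taking $T=I_2$ shows that $\Ric(S)$ is the set of all
$u^*Pv$, with $P$ a Riccati solution and $u,v$ vectors over $S'$.
Together with direct sums, this gives (4).
\end{proof}

\begin{lemma}
\label{lem_mode}
Let $M\in\mC^{n\times n}$ have a simple eigenvalue $\mu>0$ with
eigenvector $w$, and let its other eigenvalues have negative real
parts. Let $b\in\mC^n$ satisfy $b^*w\neq0$, and put
\begin{equation}
\label{eq_P0}
P_0=\frac{2\mu\,ww^*}{|b^*w|^2}.
\end{equation}
Suppose that $Z$ is Hermitian, $C$ is injective, and
\begin{equation}
\label{eq_Z}
-ZM^*-MZ-Zbb^*Z=C^*C.
\end{equation}
Then $(M^*+bb^*Z,b,C)$ is admissible, with solution $P_0+Z$.
\end{lemma}

\begin{proof}
We have $P_0bb^*P_0=2\mu P_0$ and $MP_0=P_0M^*=\mu P_0$. So $P_0$
solves \eqref{riccati} for the data $(M^*,b,0)$. Expanding and using
\eqref{eq_Z}, we see that $P_0+Z$ solves it for $(M^*+bb^*Z,b,C)$. The
closed loop matrix is $M^*-bb^*P_0$. Its adjoint maps $w$ to $-\mu w$
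and agrees with $M$ on $\mC^n/\mC w$, so it is stable. Detectability
holds because $C$ is injective.
\end{proof}

\begin{lemma}
\label{lem_shift}
Let $M\in S^{n\times n}$ and $b\in S^n$. Suppose that $Mw=\mu w$, that
$\mu$ is real and \eqref{eq_gap} holds, and that $b^*w$ has no zeros.
Then there are Hermitian matrices $Z$ over $S'$, of arbitrarily small
supremum norm, such that $P_0+Z$ is a Riccati solution over $S$.
\end{lemma}

\begin{proof}
By \eqref{eq_gap}, $\lambda+\overline{\lambda'}\neq0$ for all
eigenvalues $\lambda,\lambda'$ of $M$. So $Z_0M^*+MZ_0=-I$ has a unique
solution. It is Hermitian, and has entries in $S'$ by Cramer's rule.
For a positive integer $c$, put
$$
v=Z_0b,\qquad t=(c^2+|v|^2)^{-1},\qquad Z=tZ_0.
$$
The left side of \eqref{eq_Z} is $t^2(c^2I+|v|^2I-vv^*)$. By Lagrange's
identity this equals $C^*C$, where $C$ consists of the block $tcI$ and
the rows $t(v_je_k^\top-v_ke_j^\top)$, $j<k$. Apply
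Lemmas~\ref{lem_mode} and \ref{lem_closure}(1). Finally, $Z\to0$
uniformly as $c\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By Lemma~\ref{lem_easy}, $\Ric(S)\subset\Imp(S)$. Let $f\in\Imp(S)$.
Take $E,g$ from Lemma~\ref{lem_finite} and $w,M,\mu$ from
Lemma~\ref{lem_matrix}. Since $w$ generates $E$, there are $b,v\in S^n$
with
$$
b^*w=\mu g,\qquad v^*w=\tfrac12g\overline f.
$$
Then \eqref{eq_P0} gives $b^*P_0v=f$. With $Z$ from
Lemma~\ref{lem_shift}, we have $f=b^*(P_0+Z)v-b^*Zv$. This lies in
$\Ric(S)$ by Lemma~\ref{lem_closure}(4).

Clearly $\Imp(S)$ contains $S$ and is closed under conjugation.
Consider a nondegenerate system whose coefficients are polynomials in
elements of $\Imp(S)$. Treat these finitely many elements as new
unknowns, and append the systems that define them. The resulting system
has coefficients in $S$. Its Jacobian is block triangular, with
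diagonal blocks of full column rank. Applied to $y=f_1+f_2$ and
$y=f_1f_2$, this shows that $\Imp(S)$ is an algebra. In general it
gives $\Imp(\Imp(S))=\Imp(S)$, which is the last assertion.
\end{proof}

The hypothesis that $S$ separates points cannot be omitted. If $X$ has
two points and $S=\mC$, then $\Ric(S)=\mC$, whereas the equation
$y^2=y$ gives $\Imp(S)=C(X)$.

\begin{proof}[End of the proof of Theorem~\ref{thm_numbers}]
Only (3)$\Rightarrow$(2) remains. The constructions in
Lemmas~\ref{lem_closure} and \ref{lem_shift} use only field operations.
So they apply when $X$ is a point and $S=S'=K$.

Let $p$ be the minimal polynomial of $F$, of degree $r$. Choose
$s\in K$ with $0<s<F$ that exceeds the other real roots of $p$. The
field $K(F)\cong K[y]/(p)$ is dense in $\mR[y]/(p)$, which is a product
of copies of $\mR$ and $\mC$. Hence there is a nonzero $u\in K(F)$ for
which
$$
\mu=\frac{F-s}{2u^2}
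$$
lies within $1/3$ of $1$, while its images under the other $r-1$
embeddings lie within $1/3$ of $-2$. Indeed, at the other real
embeddings $F-s$ is negative, and at the complex ones it is nonzero.

Let $w=(1,F,\dots,F^{r-1})^\top$, and define $M\in K^{r\times r}$ by
$Mw=\mu w$. Then \eqref{eq_gap} holds. Take $b=e_1$, and write
$u=c^\top w$ with $c\in K^r$. Then $c^\top P_0c=F-s$, so
$$
F=c^\top(P_0+Z)c+(s-c^\top Zc).
$$
For small $Z$ the last term is a positive element of $K$. Apply
Lemma~\ref{lem_closure}(2) and (3).
\end{proof}

\section{Application to spatially invariant systems}
\label{sec_applications}

In this section $S=\calT$, and $\calK$ is its field of quotients. Field
extensions of $\calK$ are formed inside the field of quotients of
real-analytic functions on $\mT^d$.

\begin{lemma}
\label{lem_AM}
Let $f$ be a Nash function, and let $E$ be the integral closure of
$\calT$ in $\calK(f,\overline f)$. Then $E$ is a finite unramified
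extension consisting of real-analytic functions, and each local ring
$E_{\fn_x}$, $x\in\mT^d$, is regular. Every real-analytic element of
$\calK(f,\overline f)$ has the form $a/g$ with $a,g\in E$ and $g>0$.
\end{lemma}

\begin{proof}
$E$ is self-adjoint, and it is a finite $\calT$-module by the
finiteness of integral closure. Its elements are real-analytic because
rings of convergent power series are integrally closed.

Taylor expansion at $x$ maps the completion $\widehat E_x$ of
$E_{\fn_x}$ onto $\mC[[z-x]]$. By Zariski's theorem on the analytic
irreducibility of normal varieties \cite[VIII, \S13]{ZarSam},
$\widehat E_x$ is a domain of dimension $d$. So this surjection is an
isomorphism. Hence $E_{\fn_x}$ is regular and $\fn_x=\fm_xE+\fn_x^2$.

If $a,b\in E$ and $a/b$ is real-analytic, then
$a\in b\widehat E_x\cap E_{\fn_x}=bE_{\fn_x}$. So $g_xa/b\in E$ for some
$g_x\in E$ with $g_x(x)\neq0$. Let $g$ be a suitable finite sum of the
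$|g_x|^2$.
\end{proof}

For $\Phi=\sum c_{\alpha,k}z^\alpha y^k\in\calT[y]$, put
$\|\Phi\|=\sum|c_{\alpha,k}|3^k$. Let $\overline\Phi$ be obtained by
conjugating the coefficient functions of the powers of $y$.

\begin{lemma}
\label{lem_normal}
Let $f$ be a Nash function. There are a function $v:\mT^d\to(0,2)$ and
polynomials $\Phi,U,V\in\calT[y]$, all divisible by $y$, such that
$$
v\,(1+\Phi(v))=1,\qquad\|\Phi\|\leq\tfrac13,\qquad V(v)>0,\qquad
U(v)=\overline f\,V(v).
$$
\end{lemma}

\begin{proof}
Take $E$ and $g>0$ with $g\overline f\in E$ from Lemma~\ref{lem_AM},
and $w,M,\mu$ from Lemma~\ref{lem_matrix}. Put
$$
q(y)=\frac{\det(yI-M)}{y-\mu},\qquad
\pi(y)=\frac{q(y)\overline q(y)}{|q(\mu)|^2}.
$$
The coefficients of $\pi$ are real-valued and real-analytic. Also
$\pi(\mu)=1$, and $\pi(M)$ is the rank one spectral projection for
$\mu$. Let $\pi_k$ be obtained by replacing the coefficients by their
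symmetric Fourier partial sums. Then $M_k=\pi_k(M)$ has entries in
$\calT$ and tends to $\pi(M)$ in the Wiener algebra. Hence
$$
\det(I-yM_k)=1-y-\psi_k(y),\qquad\psi_k(0)=0,\qquad\|\psi_k\|\to0.
$$
For large $k$, the real-valued function $\pi_k(\mu)$ is uniformly close
to $1$, and is everywhere a simple eigenvalue of $M_k$ with eigenvector
$w$. Fix such a $k$, and put $v=1/\pi_k(\mu)$ and $\psi=\psi_k$. Then
$v+\psi(v)=1$. So $\Phi(y)=\psi(y)(1+\psi(y)/y)$ satisfies
$v\Phi(v)=\psi(v)=1-v$, and $\|\Phi\|\leq1/3$ if $k$ is large enough.

Let $D(y)$ be the adjugate of $I-yM_k$. Since the eigenvalue is simple,
$D(v)=wc^\top$ with $c$ nowhere zero. Choose $a,b\in\calT^n$ with
$a^\top w=g\overline f$ and $b^\top w=g$, and put
$$
U(y)=y\,a^\top D(y)\overline D(y)^\top\overline b,\qquad
V(y)=y\,b^\top D(y)\overline D(y)^\top\overline b.
$$
Then $V(v)=vg^2|c|^2$ and $U(v)=\overline f\,V(v)$.
\end{proof}

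We will build these equations into a network, using two classical
facts. The first is the strict Kalman--Yakubovich--Popov lemma
\cite{Ran}, and the second is the inertia theorem \cite{OstSch}.

\begin{proposition}
\label{prop_KYP}
\begin{enumerate}
\item Let $M,b,c$ be real, with $M$ having no eigenvalue on the
imaginary axis, and let
$\sup_{\omega\in\mR}|c^\top(i\omega I-M)^{-1}b|<\gamma$. Then there is
a Hermitian $Y$ for which
$\gamma^2|p|^2-|c^\top\xi|^2-2\re\,\xi^*Y(M\xi+bp)$ is positive
definite in $(\xi,p)$.
\item If $Y$ is Hermitian and $M^*Y+YM<0$, then $Y$ is invertible and
$M$ has no eigenvalue on the imaginary axis. The number of eigenvalues
of $M$ in the right half plane equals the number of negative
eigenvalues of $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm_torus}]
The implication (3)$\Rightarrow$(1) is trivial, and (1)$\Rightarrow$(2)
is in Lemma~\ref{lem_easy}. Assume (2), and take $v,\Phi,U,V$ from
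Lemma~\ref{lem_normal}. Choose $N\geq1$ such that
$|\alpha_1|+\dots+|\alpha_d|\leq N$ for every monomial $z^\alpha y^k$
in $\Phi,U,V$. For a constant $\kappa>0$, to be fixed in Step~2, put
$$
h(s)=\frac{2\kappa^2}{(s+\kappa)^2+\kappa^2},\qquad
\nu(s)=\frac{2h(s)^N}{s+1}.
$$
Since $|h(i\omega)|^2=4\kappa^4/(4\kappa^4+\omega^4)$, we have
$|h|\leq1$ on $\re s\geq0$.

\smallskip

\noindent{\em Step 1: Blocks.} A {\em block} is a linear system
depending on $z$, with state $\xi$, scalar input $p$, and a scalar
output $q$ that is a constant linear function of $\xi$. We say that it
has {\em gain below $\gamma$} if there is a constant Hermitian form
$\xi^*Y\xi$, its {\em storage}, such that
$$
\gamma^2|p|^2-|q|^2-\tfrac{d}{dt}(\xi^*Y\xi)
$$
is a positive definite form in $(\xi,p)$ that does not depend on $z$.

A {\em lag} is the block $\dot q=-q+2p$, with transfer function
$2/(s+1)$. For $\zeta\in\{1,z_j,z_j^{-1}\}$, a {\em link} is the block
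$$
\dot a=\kappa(-a-\overline\zeta q+2p),\qquad\dot q=\kappa(\zeta a-q),
$$
with transfer function $\zeta h(s)$. Both are stable. They satisfy,
respectively,
$$
\frac{d}{dt}|q|^2=4|p|^2-|q|^2-|2p-q|^2,\qquad
\frac{d}{dt}\frac{|a|^2+|q|^2}{2\kappa}=|p|^2-|q|^2-|p-a|^2.
$$
Multiplying these storages by a number slightly above $1$, we see that
a lag has gain below every $\gamma>2$, and a link has gain below every
$\gamma>1$.

A cascade of two blocks has gain below $\gamma_1\gamma_2$, with storage
$\gamma_2^2Y_1\oplus Y_2$. If blocks share their input and we form the
output $\sum c_jq_j$ with $c_j\neq0$, then the result has gain below
$\gamma=\sum|c_j|\gamma_j$. This follows from the Cauchy--Schwarz
inequality, with storage $\bigoplus\gamma|c_j|\gamma_j^{-1}Y_j$.

For each of our monomials we have $k\geq1$. So $z^\alpha\nu^k$ is the
transfer function of a cascade of $k$ lags and $kN$ links, with gain
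below $3^k$. We obtain stable blocks $\Sigma_\Phi,\Sigma_U,\Sigma_V$
with transfer functions $\Phi(\nu),U(\nu),V(\nu)$ and positive definite
storages. The block $\Sigma_\Phi$ has gain below $1/3$. (The zero
polynomial corresponds to a block with no states.)

\smallskip

\noindent{\em Step 2: The unstable mode.} Take a cascade of one lag and
$N$ links with $\zeta=1$. Call its output $x_0$, and feed it with
$x_0+p$. This gives a real constant block $\Sigma_0$, with transfer
function $2h^N/(s+1-2h^N)$ from $p$ to $x_0$. Its eigenvalues in
$\re s\geq0$ are the zeros of $s+1-2h(s)^N$ there, and they satisfy
$|s+1|\leq2$.

As $\kappa\to\infty$, $h\to1$ uniformly on bounded sets. So for large
$\kappa$ there is exactly one such zero, by Rouch\'e's theorem, and it
is near $1$. Moreover $|s+1-2h^N|\geq3/4$ on the imaginary axis. For
$|s|\geq3$ this follows from $|h|\leq1$, and for $|s|\leq3$ from the
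convergence to $|s-1|\geq1$. Fix such a $\kappa$. By
Proposition~\ref{prop_KYP}, $\Sigma_0$ has gain below $3$, with an
invertible storage $Y_0$ that has exactly one negative eigenvalue.

Now drive $\Sigma_\Phi$ by $x_0$, and use its output as the input $p$
of $\Sigma_0$. The derivative of the storage $Y_0\oplus9Y_\Phi$ is a
constant negative definite form in the joint state.

\smallskip

\noindent{\em Step 3: Reading off $f$.} Drive $\Sigma_V$ and $\Sigma_U$
by $x_0$, call their outputs $o_1$ and $o_2$, and append four scalar
states:
$$
\dot\eta_1=-\eta_1+o_1,\quad\dot\xi_1=-\xi_1+2(o_1-\eta_1),\quad
\dot\eta_2=-\eta_2+o_2,\quad\dot\xi_2=-\xi_2+\eta_2.
$$
Each new block is driven by earlier states only, and each of the last
four is a lag. Adding the new storages one at a time, with sufficiently
small positive weights, keeps the derivative of the total storage
constant and negative definite. We do this for all the new states except
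$\xi_2$, and call the resulting derivative $-W_0$. Finally we add the
storage $2t|\xi_2|^2$, where $t>0$.

List $\xi_1,\xi_2$ as the first two states. Let $M(z)$ be the state
matrix of the whole system, and $Y$ the matrix of the total storage.
The entries of $M$ are affine in the $z_j^{\pm1}$. The matrix $Y$ is
constant and invertible, has exactly one negative eigenvalue, and has
$e_1,e_2$ as eigenvectors, with $Y_{22}=2t$. The matrix $W=-(M^*Y+YM)$
is constant, with $W_{12}=0$ and $W_{22}=4t$. As Hermitian forms,
$$
W-t|\xi_1|^2=W_0-t|\xi_1|^2-t|\eta_2|^2+t|2\xi_2-\eta_2|^2.
$$
Fix $t$ so small that this is positive definite. Then $W>0$. By
Proposition~\ref{prop_KYP}(2), $M(z)$ has one eigenvalue in the right
half plane, counted with multiplicity, and the others have negative
real parts.

Fix $z$. Since $\nu(0)=2$ and $\nu(+\infty)=0$, there is a $\mu>0$ with
$\nu(\mu)=v(z)$. The identity $v(1+\Phi(v))=1$ says that the system has
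a solution proportional to $e^{\mu\tau}$, in the time variable $\tau$,
with $x_0=e^{\mu\tau}$. So $\mu$ is the unstable eigenvalue, and it has
an eigenvector $w$ with
$$
w_1=\frac{2\mu V(v)}{(\mu+1)^2}\neq0,\qquad
w_2=\frac{U(v)}{(\mu+1)^2}.
$$
For $b=e_1$, the matrix \eqref{eq_P0} therefore has
$(P_0)_{12}=2\mu\,\overline{w_2/w_1}=f(z)$.

\smallskip

\noindent{\em Step 4: Normalizing the cost.} Put $Z=tY^{-1}$. The left
side of \eqref{eq_Z} is the constant matrix
$$
Q=tY^{-1}(W-te_1e_1^*)Y^{-1}>0,
$$
and $Z_{12}=0$, $Q_{12}=0$, $Q_{22}=1$. Let $Q=C^*C$ be the Cholesky
factorization, with $C$ upper triangular. Then $Ce_1=ce_1$ with $c>0$,
and $Ce_2=e_2$. By Lemma~\ref{lem_mode}, the triple
$(M^*+e_1e_1^*Z,e_1,C)$ is admissible, with solution $P_0+Z$. Changing
the state coordinates by $C$ and rescaling time, we find that
$$
A=c^{-1}C(M^*+e_1e_1^*Z)C^{-1},\qquad P=c\,(C^*)^{-1}(P_0+Z)C^{-1}
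$$
satisfy $P=P(A,e_1,I)$, the triple being admissible. The matrix $A$ has
the required form, and $P_{12}=(P_0+Z)_{12}=f$.
\end{proof}

For the costs we need the Positivstellensatz
\cite[Corollary~4.4.3]{BCR}: if a polynomial function $\phi$ is
nonnegative on a real algebraic set, then
\begin{equation}
\label{eq_PSS}
\phi\,\sigma_1=\phi^{2k}+\sigma_2
\end{equation}
on that set, for some $k$ and some sums of squares $\sigma_1,\sigma_2$
of polynomial functions.

\begin{proof}[Proof of Theorem~\ref{thm_cost}(2)]
Let $p,a,r,\Delta$ be as in Definition~\ref{def_dominant}.

\smallskip

\noindent{\em Step 1: A separating polynomial.} We find a real-valued
$s\in\calT$ with $0<s\leq F$ and $s\not\equiv F$, such that at ordinary
points all the other real roots of $p$ are at most $s$. If $F$ is
strictly dominant, approximate $F$ uniformly from below. In this case
we take $s<F$ everywhere.

Suppose instead that $d=1$ and $F$ is dominant. If $y_j$ are the complex
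roots of $p(z,\cdot)$ at an ordinary point, then the $ay_j$ are roots
of a monic polynomial with bounded coefficients, so they are bounded.
The product of their squared differences is $a^{(r-1)(r-2)}$ times the
discriminant of $p$. Hence, for suitable $c>0$ and $l\geq1$, the
polynomial $\rho=c\Delta^{2l}$ satisfies $\rho<F$ and
$\rho\leq|y_j-y_k|$ for $j\neq k$.

Hermite interpolation at the finitely many zeros of $\rho$ gives a
real-valued $s_0\in\calT$ for which $(F-s_0)/\rho$ is real-analytic.
Choose a real-valued $s_1\in\calT$ with $0<(F-s_0)/\rho-s_1<1$. Then
$s=s_0+\rho s_1$ has the required properties.

\smallskip

\noindent{\em Step 2: Signs on the real points.} Take $E$ and $g>0$
with $gF\in E$ from Lemma~\ref{lem_AM}, applied to $F$, and take
$w,M,\mu$ from Lemma~\ref{lem_matrix}. The real-valued elements of $E$
form a finitely generated real algebra $E_\mR$. It is the algebra of
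polynomial functions on the real algebraic set $\Omega$ of all
homomorphisms $\chi:E_\mR\to\mR$. We extend each $\chi$ complex
linearly to $E$. On $\calT$ it is the evaluation at some $z\in\mT^d$,
and we say that $\chi$ lies over $z$.

We have $M(z)\chi(w)=\chi(\mu)\chi(w)$ and $\chi(w_1)=1$. If
$\chi(\mu)=\mu(z)$, then $\chi(w)=w(z)$, because this eigenvalue is
simple, and so $\chi$ is the evaluation at $z$ on all of $E$. For every
other $\chi$ over $z$, \eqref{eq_gap} gives $\chi(\mu)<0$.

Put $\phi_0=\mu g^2(F-s)\in E_\mR$. Choose a nonzero $\delta\in\calT$
with $\delta E\subset\calT[aF]$, and let $\chi$ lie over a point where
$\delta\Delta\neq0$. Then $y=\chi(aF)/a(z)$ is a real root of
$p(z,\cdot)$, and
$$
\chi(\phi_0)=\chi(\mu)\,\chi(g)^2\,(y-s(z)).
$$
If $y=F(z)$, then $\chi$ is the evaluation at $z$, by the choice of
$\delta$. Otherwise $\chi(\mu)<0$ and $y\leq s(z)$. In both cases
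$\chi(\phi_0)\geq0$.

Near a nonsingular point, $\Omega$ is a manifold of dimension $d$, on
which the nonzero element $|\delta|^2\Delta$ of the domain $E_\mR$
vanishes on no open set. So $\phi_0\geq0$ at all nonsingular points.
Let $\gamma$ be the sum of the squares of generators of the ideal of
the singular locus of $\operatorname{Spec}E_\mR$. By
Lemma~\ref{lem_AM}, $\gamma>0$ on $\mT^d$. The function
$\phi=\gamma^2\phi_0$ is nonnegative on all of $\Omega$.

\smallskip

\noindent{\em Step 3: Assembling the cost.} Apply \eqref{eq_PSS} to
$\phi$. Then $\sigma_1>0$ wherever $\phi>0$, so $\sigma_1\neq0$, and
$\phi\sigma_1^2=\sigma_1(\phi^{2k}+\sigma_2)$ is a sum of squares in
$E_\mR$. Consequently
$$
\frac{F-s}{2\mu}=\sum_ja_j^2,\qquad
a_j\in\frac{1}{\sigma_1\mu\gamma g}\,E_\mR.
$$
The $a_j$ are real-analytic. In the strictly dominant case this holds
because the denominator has no zeros on $\mT^d$. If $d=1$, it holds
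because the $a_j$ are bounded quotients of real-analytic functions of
one variable.

By Lemma~\ref{lem_AM}, $a_j=u_j/\beta$ with $u_j,\beta\in E$ and
$\beta>0$. Choose $b,c_j\in\calT^n$ with $b^*w=\beta$ and
$c_j^*w=u_j$. Then \eqref{eq_P0} gives $\sum_jc_j^*P_0c_j=F-s$. With
$Z$ from Lemma~\ref{lem_shift},
$$
F=\sum_jc_j^*(P_0+Z)c_j+\Big(s-\sum_jc_j^*Zc_j\Big).
$$
For small $Z$ the last term is a strictly positive element of $\calT'$.
Lemma~\ref{lem_closure}(2) and (3), applied to a direct sum of copies
of $P_0+Z$, finish the proof.
\end{proof}

\begin{example}[Example~\ref{ex_pm} revisited]
The function $F_+$ is strictly dominant, so it is the optimal cost of a
system of finite range. The function $F_-$ is the optimal cost of no
such system. By Theorem~\ref{thm_torus}, it is nevertheless an optimal
gain of a nearest-neighbour system with one input per site.
\hfill$\Diamond$
\end{example}

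\begin{example}[Profiles of optimal gains]
Let $d=1$ and let $\alpha$ be real but not an integer. The function
$f(z)=(1-z/2)^\alpha$ has the Fourier coefficients
$\binom{\alpha}{k}(-2)^{-k}$ for $k\geq0$, and none for $k<0$. It
belongs to every Wiener algebra with polynomial or subexponential
weights, so membership of these algebras does not distinguish between
the values of $\alpha$. By Theorem~\ref{thm_torus}, $f$ is an optimal
gain of a system of finite range if and only if $\alpha$ is rational.
In that case there is a nearest-neighbour chain in which this gain
looks in one direction only, and has size asymptotic to a constant
multiple of $k^{-\alpha-1}2^{-k}$ at distance $k$. \hfill$\Diamond$
\end{example}

\end{document}
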